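# Minimax Regret of Semi-Parametric Contextual Bandits on Every User Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rewards of a user drift over time, and users who are linked in a network tend to have similar preferences. Choi, Kim, Paik and Paik combined these two features in a semi-parametric bandit model where each user's parameter is close to the average over its neighbors. Their regret bound has order $d\sqrt{nT}\min\{\sqrt d,\sqrt{\log N}\}$ for $n$ users, $N$ arms, dimension $d$ and horizon $T$, and its graph factor is never below $1/\sqrt2$. We determine the minimax regret of this model for every connected graph, every choice of smoothness tolerances, and all $d$, $N$ and $T$, up to factors logarithmic in $n$, $d$ and $T$. The graph enters through one sequence of widths and can reduce the regret polynomially. Our algorithm, SemiGraphPR, attains this rate with high probability by solving polynomially many convex programs of polynomial size. It also improves the earlier bound for every sequence of users.

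## 1 Introduction

In a contextual multi-armed bandit (MAB) problem, an agent repeatedly chooses one of several items described by feature vectors, and sees the reward of that item only. The semi-parametric model adds an arbitrary time-varying baseline to a linear reward (Greenewald et al., 2017; Krishnamurthy et al., 2018; Kim and Paik, 2019). Graph-based models let the agent share information among users of a known network (Cesa-Bianchi et al., 2013; Yang et al., 2020).

Choi et al. (2023) joined the two models and proposed the algorithm SemiGraphTS. Up to logarithmic factors, their main theorem bounds its regret by

$$\sum_{j=1}^n\Psi_{j,T}\big(\sqrt d+\sqrt\lambda\|\Delta_j\|\big)\min\{\sqrt d,\sqrt{\log N}\}\sqrt{d|\mathcal T_{j,T}|}.\tag{1}$$

Here $\mathcal T_{j,T}$ is the set of rounds of user $j$, $\Delta_j$ is the deviation of that user's parameter from the neighborhood average, and $\lambda$ is a tuning parameter. The factor $\Psi_{j,T}$ represents the gain from the graph. It always lies between $1/\sqrt2$ and $1$ (Remark 1). Under balanced arrivals, (1) therefore grows like $\sqrt n$ even when all users are identical.

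Our aim is to find how much the graph can help, and to attain that gain. The contributions are the following.

- We prove upper and lower bounds on the regret that match, up to logarithmic factors, on every graph and for all $d$, $N$ and $T$ (Theorems 1 and 2). For every sequence of users, the upper bound is smaller than (1) by a factor of at least $(d\min\{d,\log N\})^{1/4}$, up to logarithms.
- We construct user features of nearly optimal accuracy by decomposing a personalized PageRank matrix (Theorem 3).
- We give an estimator that is accurate on all candidate arms at once. It tolerates adaptive contexts and arbitrary baselines, and amplifies the approximation error of the features only logarithmically (Theorem 4).

## 2 Model and problem setting

There are $n\ge2$ users and $N\ge2$ arms. In round $t=1,\dots,T$, the agent sees a user $j_t$ and contexts $b_1(t),\dots,b_N(t)\in\mathbb R^d$. It pulls an arm $a(t)$ and receives

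$$r(t)=\nu_{j_t}(t)+b_{a(t)}(t)^\top\mu_{j_t}+\eta(t),$$

where $|\nu_j(t)|\le1$ and $\|b_i(t)\|\le1$. The user, the contexts and the baseline may depend on the parameters, the past and the environment's own randomness. They are fixed before the agent randomizes in round $t$. Given everything up to the pull, $\eta(t)$ is centered and $R$-sub-Gaussian, with $R>0$. The regret is

$$R(T)=\sum_{t=1}^T\Big\{\max_ib_i(t)^\top\mu_{j_t}-b_{a(t)}(t)^\top\mu_{j_t}\Big\}.$$

We write $\mathcal T_{j,t}=\{s\le t:j_s=j\}$.

The users are the nodes of a known connected simple graph. Its random-walk Laplacian is $(Lf)_j=f_j-\sum_{k\sim j}f_k/\deg(j)$, and $\Delta_j=\mu_j-\sum_{k\sim j}\mu_k/\deg(j)$. Given known tolerances $\epsilon_1,\dots,\epsilon_n>0$, the parameter space is

$$\Theta=\{(\mu_1,\dots,\mu_n):\ \|\mu_j\|\le1,\ \|\Delta_j\|\le\epsilon_j\text{ for all }j\}.$$

SemiGraphTS also takes the values $\|\Delta_j\|$ as input. The scalar version of $\Theta$ is

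$$F=\{f\in\mathbb R^n:\ |f_j|\le1,\ |(Lf)_j|\le\epsilon_j\text{ for all }j\}.$$

**Definition 1.** A set $S$ of users is *$\alpha$-free* if every vector in $[-\alpha,\alpha]^S$ extends to an element of $F$. The *width* $\omega_m$ is the largest $\alpha$ for which some set of $m$ users is $\alpha$-free.

Thus $1=\omega_1\ge\dots\ge\omega_n$. This sequence is the inverse of the fat-shattering function of $F$ (Alon et al., 1997). Put

$$\rho=\min\{\sqrt N,\ \sqrt{d\log_2N},\ d\}\in[1,d].$$

The rate of the problem will be

$$\mathfrak R=\max_{1\le m\le n}\min\Big\{\omega_mT,\ \ \sqrt{\rho\,\omega_m}\;m^{1/4}T^{3/4},\ \ \sqrt{\rho\,d\,mT}\Big\}.\tag{2}$$

We fix $\delta\in(0,1)$ and write $\iota=\log_2(4ndT/\delta)$ and $\bar d=\min\{N,d\}$. The positive constants $c$ and $C$ depend only on $R$. We write $\|x\|_A^2=x^\top Ax$, and $A^+$ is the pseudo-inverse. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\iota$, but not of $\log N$.

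### 2.1 Related work

**Semi-parametric and linear MABs for a single user.** Krishnamurthy et al. (2018) obtained regret $\widetilde O(d\sqrt T)$ in the semi-parametric model. Kim et al. (2025) obtained $\widetilde O(\sqrt{dT\log N})$ when the arms are fixed.

The closest result to ours is due to Jin (2026). For one user, no baseline, adaptive contexts and $T\ge d^2$, he showed that the minimax regret is $\widetilde\Theta(\sqrt{\rho dT})$. The factor $\rho$ and the plan of our single-user lower bound come from that work. His algorithms maintain exponentially many experts and assume an exactly linear model. A regime of order $T^{3/4}$ in high dimension was found by Abe and Long (1999).

**Graph-based MABs for multiple users.** Cesa-Bianchi et al. (2013) and Wu and Amini (2026) penalize differences along edges, and bound the regret by a log-determinant or an effective dimension. Herbster et al. (2021) treat adversarial losses. Kocák et al. (2020) give upper and lower bounds in a different model, where the nodes are arms.

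The quantity $\Delta_j$ is a second difference. It appears in the bounds of Yang et al. (2020) and Choi et al. (2023), both of which grow like $\sqrt n$. We know of no earlier characterization of the regret over $\Theta$, even without baselines.

## 3 Proposed Algorithm

The algorithm first replaces the graph by features that describe the users approximately. It then learns in the feature space.

**Definition 2.** Let $\beta\ge T^{-1/2}$. Matrices $\Phi_1,\dots,\Phi_n\in\mathbb R^{p\times d}$ form a *$\beta$-representation* if the following hold.

(a) Every $\mu\in\Theta$ can be written as $\mu_j=\Phi_j^\top\theta+\xi_j$, with $\|\theta\|^2\le\beta^2T$ and $\max_j\|\xi_j\|\le\beta$.

(b) For all users $j_1,\dots,j_T$ and all $A_t\succeq0$ with $\operatorname{tr}A_t\le\rho$,
$$\log\det\Big(I+\sum_{t}\Phi_{j_t}A_t\Phi_{j_t}^\top\Big)\le\beta^2T/\rho.$$

Given such features, we want regret $\widetilde O(\beta T)$. General misspecification can be amplified by the square root of the dimension (Lattimore et al., 2020). We avoid this loss by using that the error $\xi_j$ acts linearly on the contexts, and by weighting each round with matrices bounded by $I$.

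Write $\Phi(t)=\Phi_{j_t}$. For a distribution $\pi$ on a finite subset of $\mathbb R^d$, let

$$C(\pi)=\sum_x\pi(x)xx^\top,\qquad M(\pi)=I-(I+\rho C(\pi))^{-1}.$$

**Algorithm 1** (input: a $\beta$-representation, $T$, $\delta$). Set $V_0=I_p$ and $\widehat\theta_0=0$. In round $t$:

1. Keep a maximal set of arms whose contexts are $1/T$-separated. At most $N'=\min\{N,(3T)^d\}$ arms remain.
2. Set $\widehat\mu(t)=\Phi(t)^\top\widehat\theta_{t-1}$, and let $\widehat a$ maximize $b_i(t)^\top\widehat\mu(t)$. Put $b_i^c(t)=(b_i(t)-b_{\widehat a}(t))/2$ and $g_i(t)=-b_i^c(t)^\top\widehat\mu(t)\ge0$.
3. Draw $U_t$ uniformly from $(0,1)$. Set $\mathcal A_t=\{b_i^c(t):\min(1,g_i(t))\le\beta/U_t\}$.
4. Let $\pi^G$ be a G-optimal design on $\mathcal A_t$ (Lemma A.1). Among the mixtures $\pi=(\pi^G+\pi')/2$, with $\pi'$ a distribution on $\mathcal A_t$, let $\pi_t$ maximize $\log\det(V_{t-1}+\Phi(t)M(\pi)\Phi(t)^\top)$. Set
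$$C_t=C(\pi_t),\qquad M_t=M(\pi_t),\qquad \Sigma_t=I-(I+\bar dC_t)^{-1},$$
$$V_t=V_{t-1}+\Phi(t)M_t\Phi(t)^\top,\qquad \ell_t=\log\det V_t-\log\det V_{t-1}.$$
5. Draw $X_t=b_i^c(t)$ from $\pi_t$ and toss a fair coin. On heads, pull arm $i$ and set $y_t=r(t)$. On tails, pull $\widehat a$ and set $y_t=-r(t)$.
6. Compute $\bar\theta_t$ by (3) and $\widehat\theta_t$ by (6).

The coin removes the baseline, because the conditional mean of $y_t$ given $X_t$ is $X_t^\top\mu_{j_t}$. This is the action centering of Greenewald et al. (2017), and a similar design around a reference arm is used by Kim et al. (2025). Step 3 is a variant of inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020; Zhu et al., 2022).

Estimation has two stages. The *pilot estimator* is

$$\bar\theta_t=V_t^{-1}\sum_{s\le t}\rho\,\Phi(s)(I-M_s)X_sy_s.\tag{3}$$

It is accurate enough for the component $M_sx$ of each $x\in\mathcal A_s$. The other component, $(I-M_s)x$, may be correlated with past noise, since contexts are adaptive. We test it using only rewards that arrive after $x$ has appeared.

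Let $D_t=V_t+\Phi(t)\Sigma_t\Phi(t)^\top$. For each $s$ and $x\in\mathcal A_s$, start from $z_s=\Phi(s)(I-M_s)x$ and define, for $t\ge s$,

$$h_t=D_t^{-1}z_t,\qquad u_t=\Sigma_t\Phi(t)^\top h_t,\qquad z_{t+1}=z_t-\Phi(t)u_t=V_th_t.\tag{4}$$

We suppress the dependence on $(s,x)$. Put

$$\Lambda=\log(16N'T/\delta),\qquad v_s^2=2(4+R^2)\Lambda\bar d\,\ell_s/\rho,\qquad\kappa_s=2\Lambda/v_s.$$

Let $\psi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$ be the influence function of Catoni (2012). Define $\mathcal C_t$ as the set of $\theta'$ for which there are $\xi'_1,\dots,\xi'_n$ of norm at most $\beta$ such that

$$\Big|\sum_{k=s}^{t'}\Big\{\kappa_s^{-1}\psi\big(\kappa_su_k^\top C_k^+X_ky_k\big)-u_k^\top\big(\Phi(k)^\top\theta'+\xi'_{j_k}\big)\Big\}\Big|\le v_s\tag{5}$$

for all $s\le t'\le t$ with $\ell_s>0$ and all $x\in\mathcal A_s$. These sets are closed, convex and decreasing in $t$. The *main estimator* is

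$$\widehat\theta_t=\operatorname*{argmin}_{\theta'\in\mathcal C_t}Q_t(\theta'),\qquad Q_t(\theta')=\|\theta'\|^2+\sum_{s\le t}\|\Phi(s)^\top(\theta'-\bar\theta_s)\|_{M_s}^2.\tag{6}$$

We set $\widehat\theta_t=0$ if $\mathcal C_t$ is empty. The objective is a proximal regularizer in the sense of McMahan and Streeter (2010).

**SemiGraphPR** combines these parts as follows.

- It runs Algorithm 2 (Appendix C), which returns a number $\gamma\le1$ and, if $\gamma<1$, a representation.
- As long as $\sum_j\sqrt{\rho d|\mathcal T_{j,t}|}\le\gamma T$, it serves each user separately. For this it runs copies of Algorithm 1 with horizons $T'=1,2,4,\dots$, features $\Phi=I_d$, and $\beta^2T'=1+\rho d\log(1+\rho T')$.
- Afterwards it runs one fresh copy on all users, with the representation from Algorithm 2. If $\gamma=1$, it pulls arbitrary arms instead.

Every copy uses confidence parameter $\delta/T$.

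Step 4 is a concave maximization, because $M$ is operator concave in $\pi$. Problem (6) is a convex quadratically constrained program with $O(nd)$ variables and $O(n+NT^2)$ constraints. Algorithm 2 solves polynomially many Huber regressions. The analysis assumes that these convex programs are solved exactly.

## 4 Regret Analysis

**Theorem 1.** For every graph, all tolerances, every $\mu\in\Theta$ and every environment, with probability at least $1-\delta$, SemiGraphPR satisfies

$$R(T)\le C\iota^7\min\Big\{\mathfrak R,\ \sum_{j=1}^n\sqrt{\rho\,d\,|\mathcal T_{j,T}|}\Big\}.$$

**Theorem 2.** For every graph, all tolerances, all $d$, $N$, $T$ and every policy, there are $\mu\in\Theta$ and an environment with zero baselines and $\mathcal N(0,R^2)$ noise such that

$$\mathbb E R(T)\ge c\,\mathfrak R/\log(2nd).$$

Taking $\delta=1/(2T)$ shows that the minimax expected regret is $\widetilde\Theta(\mathfrak R)$.

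Since $\rho^2\le d\min\{d,\log_2N\}$, the second term in Theorem 1 improves (1) by the factor stated in Section 1. For bounded $N$, the factor is $\sqrt d$. The second term is also what the algorithms of Jin (2026) would give if they were run user by user in the absence of baselines. The first term can be smaller by a power of $n$, as Section 5 shows.

Theorem 1 rests on two results. The first concerns only the graph.

**Theorem 3.** Algorithm 2 returns $\gamma\le2\mathfrak R/T$. Unless $\gamma=1$, it also returns a $\beta$-representation with $p=2nd$ and $\beta=300\,\iota^{5/2}\gamma$.

The second bounds the error $\mathrm{err}_t=\max_{x\in\mathcal A_t}|x^\top(\widehat\mu(t)-\mu_{j_t})|$.

**Theorem 4.** If Algorithm 1 is run with a $\beta$-representation, then with probability at least $1-\delta/2$,

$$\sum_{t=1}^T\min\{1,\mathrm{err}_t^2\}\le C\iota^4\beta^2T.$$

We prove Theorem 4 here. Theorems 3, 1 and 2 are proved in Appendices C, D and E. Fix $\theta$ and $\xi_j$ as in Definition 2(a). Since $\operatorname{tr}M_t\le\rho\operatorname{tr}C_t\le\rho$, Definition 2(b) gives

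$$\sum_t\ell_t\le\beta^2T/\rho.\tag{7}$$

**Lemma 5.** For all $x\in\mathcal A_t$ and $y\in\mathbb R^d$,

$$\text{(i)}\ \ \|\Phi(t)(I-M_t)x\|^2_{V_t^{-1}}\le2\ell_t/\rho,\qquad\text{(ii)}\ \ |x^\top(I-M_t)y|\le\sqrt3\,\|y\|_{\Sigma_t}.$$

*Proof.* At $\pi_t$, the derivative of the objective in Step 4 with respect to $\pi(x)$ is $G(x)=\rho\|\Phi(t)(I-M_t)x\|^2_{V_t^{-1}}\ge0$. Optimality gives

$$\max_xG(x)\le\sum_x\pi'(x)G(x)\le2\sum_x\pi_t(x)G(x).$$

Because $\rho(I-M_t)C_t=M_t$, the last sum equals

$$\operatorname{tr}\big(V_t^{-1}\Phi(t)M_t(I-M_t)\Phi(t)^\top\big)\le\operatorname{tr}(I-V_t^{-1}V_{t-1})\le\ell_t.$$

This proves (i).

For (ii), Lemma A.1 gives $\|x\|^2_{C_t^+}\le2\bar d$. On the span of $\mathcal A_t$ we have $\Sigma_t^{-1}=I+(\bar dC_t)^{-1}$, so $\|x\|^2_{\Sigma_t^+}\le3$. The matrix $I-M_t$ is a contraction that commutes with $\Sigma_t$. The Cauchy–Schwarz inequality now gives (ii). ∎

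**Lemma 6.** Let $V\succ0$, $0\preceq A\preceq I$ and $e'=(V+\Phi A\Phi^\top)^{-1}(Ve+\Phi A\xi)$. Then

$$\|e'\|^2_{V+\Phi A\Phi^\top}+\|\Phi^\top e'-\xi\|_A^2\le\|e\|_V^2+\|\xi\|^2.$$

*Proof.* The vector $e'$ minimizes $q(z)=\|z-e\|_V^2+\|\Phi^\top z-\xi\|_A^2$. Hence $q(0)=q(e')+\|e'\|^2_{V+\Phi A\Phi^\top}$, which implies the claim. ∎

The next lemma is the key step. It shows that any two points of a confidence set agree, on average, on all candidates of the earlier rounds. Define the seminorm

$$|e|_s=\max_{x\in\mathcal A_s}|x^\top(I-M_s)\Phi(s)^\top e|.$$

**Lemma 7.** Let $\mathcal I$ be an interval of rounds ending at $t'$, and let $e$ be the difference of two points of $\mathcal C_{t'}$. Then

$$\sum_{s\in\mathcal I}|e|_s^2\le8\sum_{s\in\mathcal I}v_s^2+6\|e\|^2_{V_{t'}}+24\beta^2|\mathcal I|.$$

*Proof.* Subtract the constraints (5) of the two points. This gives vectors $\widetilde\xi_t$ of norm at most $2\beta$, not depending on $(s,x)$, such that

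$$\Big|\sum_{t=s}^{t'}u_t^\top(\Phi(t)^\top e+\widetilde\xi_t)\Big|\le2v_s\qquad(s\le t',\ x\in\mathcal A_s).$$

If $\ell_s=0$, this holds because $z_s=0$ by Lemma 5(i).

Now run a recursion backward in time:

$$f_{t'+1}=e,\qquad f_t=D_t^{-1}\big(V_tf_{t+1}-\Phi(t)\Sigma_t\widetilde\xi_t\big).$$

The same sequence serves all pairs $(s,x)$. By (4), $z_t^\top f_t=z_{t+1}^\top f_{t+1}-u_t^\top\widetilde\xi_t$. We sum this identity and use $z_{t'+1}=z_s-\sum_{t=s}^{t'}\Phi(t)u_t$, which gives

$$z_s^\top f_s=z_s^\top e-\sum_{t=s}^{t'}u_t^\top(\Phi(t)^\top e+\widetilde\xi_t).$$

By Lemma 5(ii), it follows that $|e|_s\le2v_s+\sqrt3\,\|\Phi(s)^\top f_s\|_{\Sigma_s}$.

Lemma 6 and $V_{t-1}\preceq V_t$ give

$$\|f_t\|^2_{V_{t-1}}+\|\Phi(t)^\top f_t\|^2_{\Sigma_t}\le\|f_{t+1}\|^2_{V_t}+4\beta^2.$$

Summing over $\mathcal I$ yields $\sum_{s\in\mathcal I}\|\Phi(s)^\top f_s\|^2_{\Sigma_s}\le\|e\|^2_{V_{t'}}+4\beta^2|\mathcal I|$. The lemma follows. ∎

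The probabilistic part of the argument is proved in Appendix B.

**Lemma 8.** We have $\sum_sv_s^2\le C\iota\beta^2T$. With probability at least $1-\delta/2$, both $\theta\in\mathcal C_T$ and $Q_T(\theta)\le C\iota^2\beta^2T$ hold.

**Proof of Theorem 4.** We work on the event of Lemma 8. Let $P_t=Q_t(\widehat\theta_t)$ for $0\le t\le T$. For $t>T$, put $\widehat\theta_t=\theta$ and $P_t=Q_T(\theta)$.

The Hessian of $Q_t$ is $2V_t$, and the sets $\mathcal C_t$ are convex and nested. Therefore

$$\|\widehat\theta_{t'}-\widehat\theta_t\|^2_{V_t}\le Q_t(\widehat\theta_{t'})-P_t\le P_{t'}-P_t\qquad(t\le T,\ t<t').\tag{8}$$

For consecutive times we can also keep the newest term of $Q_t$. Summing then gives

$$\sum_{t\le T}\Big\{\|\widehat\theta_t-\widehat\theta_{t-1}\|^2_{V_{t-1}}+\|\Phi(t)^\top(\widehat\theta_t-\bar\theta_t)\|^2_{M_t}\Big\}\le Q_T(\theta).\tag{9}$$

We turn Lemma 7 into an online bound by dyadic chaining, as in the Rademacher–Menshov inequality. Let $K=\lfloor\log_2T\rfloor+1$ and $s_k=2^k\lceil s/2^k\rceil$. Since $s_K>T$,

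$$\widehat\theta_s-\theta=\sum_{k=0}^{K-1}(\widehat\theta_{s_k}-\widehat\theta_{s_{k+1}}).$$

Fix $k$. Terms with $s_k>T$ vanish. The rounds with $s_k=t\le T$ form an interval ending at $t$. On this interval $s_{k+1}$ is constant, and equals $t$ or $t+2^k$. Both estimators lie in $\mathcal C_t$, so Lemma 7 applies. By (8), the squared norms sum to at most $Q_T(\theta)$ over these intervals. Hence

$$\sum_{s\le T}|\widehat\theta_{s_k}-\widehat\theta_{s_{k+1}}|_s^2\le8\sum_sv_s^2+6Q_T(\theta)+24\beta^2T\le C\iota^2\beta^2T.$$

Since $K\le\iota$, the triangle inequality gives

$$\sum_{s\le T}|\widehat\theta_s-\theta|_s^2\le C\iota^4\beta^2T.\tag{10}$$

By (7), at most $\beta^2T$ rounds have $\ell_t>1$. In every other round, $V_t\preceq\mathrm e\,V_{t-1}$. In such a round, Lemma 5(i) gives, for $x\in\mathcal A_t$,

$$\|\Phi(t)x\|_{V_t^{-1}}\le\|\Phi(t)M_tx\|_{V_t^{-1}}+\sqrt2\le1+\sqrt2.$$

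Thus $\|\Phi(t)x\|_{V_{t-1}^{-1}}\le4$. Splitting $x=M_tx+(I-M_t)x$, we obtain

$$\mathrm{err}_t\le4\|\widehat\theta_t-\widehat\theta_{t-1}\|_{V_{t-1}}+\|\Phi(t)^\top(\widehat\theta_t-\bar\theta_t)\|_{M_t}+\|\Phi(t)^\top(\bar\theta_t-\theta)\|_{M_t}+|\widehat\theta_t-\theta|_t+\beta.$$

Square and sum, using (9), (10) and Lemma 8. ∎

**Remark 1.** In Choi et al. (2023), $\Psi_{j,T}$ is the ratio of a sum of $\Gamma_j(t)^{-1}$-norms to the corresponding sum of $B_j(t)^{-1}$-norms. There $B_k(t)\succeq\lambda I$ and

$$\Gamma_j(t)=B_j(t)+\frac{\lambda^2}{\deg(j)^2}\sum_{k\sim j}B_k(t)^{-1}\preceq2B_j(t).$$

Hence $\Psi_{j,T}\ge1/\sqrt2$.

**Remark 2.** Optimality in Theorem 2 refers to the worst case over user sequences and adaptive contexts, both of which (1) allows. Smaller regret may be possible for a prescribed user sequence or for contexts fixed in advance.

## 5 Examples

Let all tolerances equal $\epsilon$, and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$. Define $\overline{\mathfrak R}$ by (2), with $\omega_m$ replaced by $\bar\omega_m=\epsilon/(\epsilon+\lambda_m)$. The following is proved in Appendix F.

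**Proposition 9.** On every graph, $\mathfrak R\le C\log(2n)\,\overline{\mathfrak R}$. On every vertex-transitive graph, also $\mathfrak R\ge c\,\overline{\mathfrak R}/\log(2nT)$.

**Expanders.** On every graph the regret is $\widetilde O(\sqrt{\rho dT}+\epsilon T/\lambda_2)$. With a constant spectral gap, it depends on $n$ only through logarithms.

**Complete graph.** For $\epsilon\le1$ and $T\ge d^2$, the minimax regret is

$$\widetilde\Theta\Big(\sqrt{\rho dT}+\min\big\{\epsilon T,\ \sqrt{\rho\epsilon}\,n^{1/4}T^{3/4},\ \sqrt{\rho dnT}\big\}\Big).$$

**Cycle.** Take $\epsilon=n^{-2}$, which corresponds to preferences with a bounded second derivative along a circle. Then $\bar\omega_m\asymp m^{-2}$. For $d^2\le T\le d^2n^5$, the maximum in (2) is attained, up to constants, at $m\asymp(T/d^2)^{1/5}$. The minimax regret is

$$\widetilde\Theta\big(\rho^{1/2}d^{3/10}T^{3/5}\big).$$

For fixed $d$ and $T=n^2$, this is $n^{6/5}$. Under balanced arrivals, (1) gives $n^{3/2}$, and so does running an optimal single-user algorithm for each user.

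## 6 Concluding Remarks

The widths $\omega_m$ determine the minimax regret of the semi-parametric graph bandit up to logarithmic factors. In the worst case, the problem is as hard as its hardest set of users whose preferences can be chosen independently. We have not optimized the logarithms, and the tolerances must be known. The updates are also global and cost more than those of SemiGraphTS. We do not know whether local updates can attain (2).

---

# Supplementary Material

Symbols introduced within an appendix are local to it, except for the matrix $H$ of Appendix C.

## A Auxiliary Lemmas

**Lemma A.1** (Kiefer and Wolfowitz, 1960). Let $\mathcal A\subset\mathbb R^d$ be finite. Let $\pi^G$ maximize $\log\det C(\pi)$, with the determinant taken on the span of $\mathcal A$. Then the range of $C(\pi^G)$ is this span, and $\|x\|^2_{C(\pi^G)^+}\le\dim\operatorname{span}\mathcal A$ for all $x\in\mathcal A$.

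**Lemma A.2.** Let $(Z_t)$ be adapted, and let $\mathbb E_t$ denote expectation given the information before $Z_t$ is drawn.

(i) Suppose $\sum_t\mathbb E_tZ_t^2\le v^2/(2\Lambda)$ almost surely, for constants $v,\Lambda>0$. Put $\kappa=2\Lambda/v$. With probability at least $1-2\mathrm e^{-\Lambda}$, all partial sums of $\kappa^{-1}\psi(\kappa Z_t)-\mathbb E_tZ_t$ lie in $[-v,v]$.

(ii) If $Z_t\in[0,1]$, each of the following holds with probability at least $1-\delta'$:
$$\sum Z_t\le2\sum\mathbb E_tZ_t+\log(1/\delta'),\qquad\sum\mathbb E_tZ_t\le2\sum Z_t+2\log(1/\delta').$$

*Proof.* We have $\mathrm e^{\pm\psi(y)}\le1\pm y+y^2/2$. Therefore the two processes

$$\exp\sum_t\big\{\pm\psi(\kappa Z_t)\mp\kappa\mathbb E_tZ_t-\kappa^2\mathbb E_tZ_t^2/2\big\}$$

are supermartingales, and Ville's inequality gives (i). Part (ii) follows in the same way from $\mathrm e^z\le1+2z$ and $\mathrm e^{-z}\le1-z/2$ on $[0,1]$. ∎

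**Lemma A.3.** If $B\in\mathbb R^{b\times k}$ has rank $k$, greedy deletion of rows finds a $k\times k$ submatrix $B'$ with $\det(B')^2\ge(k/(\mathrm eb))^k\det(B^\top B)$.

*Proof.* Deleting a row $x^\top$ multiplies $\det(B^\top B)$ by $1-x^\top(B^\top B)^{-1}x$. When $b'$ rows remain, these factors have average $1-k/b'$. Taking the best row at each step retains at least the fraction $1/\binom bk\ge(k/(\mathrm eb))^k$. ∎

## B Proof of Lemma 8

Let $\mathbb E_t$ denote expectation given everything before Step 5 of round $t$. Given also $X_t$, the variable $y_t$ has mean $X_t^\top\mu_{j_t}$ and second moment at most $4+R^2$.

**The numbers $v_s$.** We have $\bar d\le\rho^2$ and

$$\bar d\log N'\le\min\{N\log(\mathrm ed),\ d\log N,\ d^2\log(3T)\}.$$

Hence $\bar d\Lambda\le C\iota\rho^2$, and (7) gives $\sum_sv_s^2\le C\iota\beta^2T$.

**Coverage.** Fix $s$ and $x\in\mathcal A_s$, and condition on everything before Step 5 of round $s$. From $z_t=D_th_t$ and $z_{t+1}=V_th_t$ we get

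$$\|z_t\|^2_{V_t^{-1}}\ge\|z_{t+1}\|^2_{V_t^{-1}}+2\|\Phi(t)^\top h_t\|^2_{\Sigma_t}.$$

The matrices $V_t$ increase, and $\Sigma_tC_t^+\Sigma_t\preceq\bar d\,\Sigma_t$. Telescoping and Lemma 5(i) give

$$\sum_{t\ge s}\|u_t\|^2_{C_t^+}\le\frac{\bar d}2\|z_s\|^2_{V_s^{-1}}\le\bar d\,\ell_s/\rho.$$

The vector $u_t$ lies in the range of $C_t$ and is known before Step 5 of round $t$. So $Z_t=u_t^\top C_t^+X_ty_t$ satisfies

$$\mathbb E_tZ_t=u_t^\top\mu_{j_t},\qquad\mathbb E_tZ_t^2\le(4+R^2)\|u_t\|^2_{C_t^+}.$$

Apply Lemma A.2(i) with $v=v_s$, and take a union bound over at most $N'T$ pairs $(s,x)$. With probability at least $1-\delta/8$, the pair $(\theta,\xi)$ satisfies all constraints (5).

**The pilot estimator.** Let $e_t=\bar\theta_t-\theta$, with $e_0=-\theta$, and let

$$\zeta_t=\Phi(t)\{\rho(I-M_t)X_ty_t-M_t\mu_{j_t}\}.$$

This is the centered version of the vector $\rho\Phi(t)(I-M_t)X_ty_t$. By Lemma 5(i), the $V_t^{-1}$-norm of that vector is at most $\sqrt{2\rho\ell_t}\,|y_t|$. From (3),

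$$e_t=e_t'+V_t^{-1}\zeta_t,\qquad e_t'=V_t^{-1}\big(V_{t-1}e_{t-1}+\Phi(t)M_t\xi_{j_t}\big).$$

Define $Y_t>0$ by

$$Y_t^2=\|e_t\|^2_{V_t}+\sum_{s\le t}\|\Phi(s)^\top e_s'-\xi_{j_s}\|^2_{M_s}+\beta^2(2T-t).$$

Then $Y_0^2\le3\beta^2T$ and $Y_t\ge\beta\sqrt T$. Lemma 6 gives $\|e'_t\|_{V_t}\le Y_{t-1}$ and

$$Y_t^2\le Y_{t-1}^2+2\zeta_t^\top e_t'+\|\zeta_t\|^2_{V_t^{-1}}.$$

By concavity of the square root,

$$Y_T\le Y_0+\sum_t\frac{\zeta_t^\top e'_t}{Y_{t-1}}+\frac1{2\beta\sqrt T}\sum_t\|\zeta_t\|^2_{V_t^{-1}}.$$

Each term of the first sum is the centered version of a variable bounded in absolute value by $\sqrt{2\rho\ell_t}\,(2+|\eta(t)|)$. It is therefore conditionally sub-Gaussian, with variance proxy $C\rho\ell_t$. These proxies are predictable and sum to at most $C\beta^2T$ by (7). So the first sum is at most $C\beta\sqrt{\iota T}$ with probability at least $1-\delta/8$.

With the same probability, $\max_ty_t^2\le C\iota$. In that case $\sum_t\|\zeta_t\|^2_{V_t^{-1}}\le C\iota\beta^2T$. On both events $Y_T^2\le C\iota^2\beta^2T$, and

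$$Q_T(\theta)=\|\theta\|^2+\sum_t\|\Phi(t)^\top e_t\|^2_{M_t}\le\beta^2T+3\Big(Y_T^2+\beta^2T+\sum_t\|\zeta_t\|^2_{V_t^{-1}}\Big)\le C\iota^2\beta^2T.\qquad∎$$

## C Proof of Theorem 3

### C.1 PageRank vectors and determinants

Let $D_\epsilon=\operatorname{diag}(\epsilon_j)$ and $H=(L+D_\epsilon)^{-1}D_\epsilon$. Write $L+D_\epsilon=(I+D_\epsilon)-(I-L)$, where $I-L$ is stochastic. A Neumann series shows that the inverse exists and is nonnegative. Since $L\mathbf 1=0$, each row $H_j$ is a probability vector. It is a personalized PageRank vector, the absorption law of a partially absorbing random walk (Wu et al., 2012).

If $f=Hw$, then $Lf=D_\epsilon(w-f)$. Hence

$$H[-\tfrac12,\tfrac12]^n\subset F.\tag{11}$$

Conversely, every $\mu\in\Theta$ satisfies

$$\mu_j=\sum_kH_{jk}w_k,\qquad w_k=\mu_k+\Delta_k/\epsilon_k,\qquad\|w_k\|\le2.\tag{12}$$

Let $H_S$ consist of the rows indexed by $S$. The next lemma uses a volume form of the Sauer–Shelah lemma, in the spirit of Vershynin (2005).

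**Lemma C.1.** Let $|S|=m\ge1$ and $\alpha>0$, and let $W\in\mathbb R^{n\times m}$ have rows of norm at most $1$. Suppose that

$$|\det(H_SW)|^{1/m}\ge23\alpha\sqrt{\log(4n)}.$$

Then $\alpha\le1/4$, and $\omega_s\ge\alpha$ for some $s\ge m/\log_2(1/\alpha)$.

*Proof.* Let $a=(8\log(4n))^{-1/2}$, and let $u$ be uniform on $[-a,a]^m$. By Hoeffding's inequality, $\|Wu\|_\infty\le1/2$ with probability at least $1/2$. By (11), the symmetric convex set $Z=\{f_S/(2\alpha):f\in F\}$ satisfies

$$\operatorname{vol}Z\ge\tfrac12(a/\alpha)^m|\det(H_SW)|\ge4^m.$$

Also $Z$ lies in a cube of side $1/\alpha$, so $\alpha\le1/4$.

Let $Y$ be compact and convex, and let $\mathbf e_i$ be a coordinate vector. Integration along lines parallel to $\mathbf e_i$ gives

$$\operatorname{vol}Y\le\operatorname{vol}(Y\cap(Y-\mathbf e_i))+\operatorname{vol}(P_{-i}Y).$$

Here $P_{-i}$ deletes coordinate $i$, and a point has zero-dimensional volume $1$. By convexity, $(Y\cap(Y-\mathbf e_i))+[0,1]\mathbf e_i\subset Y$.

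Apply this inequality to $Z$ for each coordinate in turn. We obtain sets $Z_A\subset\mathbb R^A$, one for each $A\subset S$, such that $\operatorname{vol}Z\le\sum_A\operatorname{vol}Z_A$. Moreover, $Z_A+[0,1]^A$ lies in the projection of $Z$ on $\mathbb R^A$.

If $Z_A$ is nonempty, this projection contains the centered unit cube, by symmetry and convexity. Then $A$ is $\alpha$-free. Let $s$ be the largest size of such a set $A$. Then $4^m\le2^m\alpha^{-s}$, which proves the claim. ∎

### C.2 The construction

For a trial value $\gamma\in[\rho/\sqrt T,1)$, put

$$m_0=\frac{\gamma^2T}{\rho d},\qquad m_1=\Big\lceil\frac{\gamma^2T}{\rho^2}\Big\rceil,\qquad\tau=100\,\iota^{5/2}\gamma.$$

Then $m_0\le m_1\le\min\{T,2\gamma^2T/\rho^2\}$. For a positive probability vector $q$, define the weighted Huber loss

$$\mathrm{hub}_q(z)=\max_{\|Y\|_\infty\le1}\Big\{Y^\top z-\tau m_1\sum_kq_kY_k^2\Big\}.$$

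It is convex, coercive and differentiable, and its gradient is the maximizer $Y$. Put $z'_k=2\tau m_1q_kY_k$ and $z''=z-z'$. Maximizing coordinate by coordinate gives

$$\mathrm{hub}_q(z)=\|z''\|_1+\frac1{4\tau m_1}\sum_k\frac{(z'_k)^2}{q_k}.\tag{13}$$

The algorithm searches for $q$ by multiplicative weights (Arora et al., 2012).

**Algorithm 2.** Try the values $\gamma=2^i\rho/\sqrt T<1$, $i=0,1,\dots$, in increasing order. For each value, start from $S=\emptyset$ and repeat the following two steps while $|S|\le\iota m_0$.

1. For $i=1,2,\dots$:
   - Let $q_k\propto\exp(\sum_{i'<i}Y_{i'k}^2)$. For every $j$, let $h_j$ minimize $\mathrm{hub}_q(H_j-h)$ over $h\in\operatorname{span}\{H_s:s\in S\}$.
   - If all $n$ minima are at most $\tau$, return $\gamma$ and the features (14).
   - Otherwise choose a user $j(i)$ whose minimum exceeds $\tau$. Set $Y_i=\nabla\mathrm{hub}_q(H_{j(i)}-h_{j(i)})$ and $v_i=\sum_kq_kY_{ik}^2$.
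   - Leave this loop at the first index $b$ with $\sum_{i\le b}(1+m_1v_i)\ge m_1$.
2. Let $A=(H_{j(i)}^\top Y_{i'})_{i,i'\le b}$, with singular values $\sigma_1\ge\dots\ge\sigma_b$. Choose $l$ to maximize $l\sigma_l$, and let $O$ contain the first $l$ right singular vectors. Select $l$ rows of $AO$ by Lemma A.3, and add the corresponding set $S'$ of users to $S$.

If no trial returns, output $\gamma=1$.

### C.3 A successful trial gives a representation

When a trial returns, (13) gives $H_j=h_j+z'_j+z''_j$ with

$$\|z''_j\|_1\le\tau,\qquad\sum_k(z'_{jk})^2/q_k\le4\tau^2m_1.$$

Define

$$\Phi_j=\phi_j\otimes I_d,\qquad\phi_j=\Big(\sqrt n\,h_j,\ \big(z'_{jk}/(\gamma\sqrt{Tq_k})\big)_k\Big)\in\mathbb R^{2n}.\tag{14}$$

With $w$ as in (12), take

$$\theta=\Big((w_k/\sqrt n)_k,\ (\gamma\sqrt{Tq_k}\,w_k)_k\Big),\qquad\xi_j=\sum_kz''_{jk}w_k.$$

Then $\mu_j=\Phi_j^\top\theta+\xi_j$, $\|\theta\|^2\le4+4\gamma^2T\le8\gamma^2T$ and $\|\xi_j\|\le2\tau$. This proves Definition 2(a) with $\beta=3\tau$.

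For Definition 2(b), Fischer's inequality bounds the log-determinant by the sum of the log-determinants of the two diagonal blocks. By $\log\det(I+B)\le\operatorname{tr}B$, the second block contributes at most

$$\rho T\cdot\frac{4\tau^2m_1}{\gamma^2T}\le8\tau^2T/\rho.$$

In the first block, the matrix added to $I$ has rank at most $d|S|$. Also $\|h_j\|\le1+\tau+2\tau\sqrt{m_1}\le4\tau\sqrt T$. This block therefore contributes at most

$$d\,\iota m_0\log(1+16ndT^2\tau^2)\le14\,\iota^2\gamma^2T/\rho\le\tau^2T/\rho.$$

The total is at most $9\tau^2T/\rho=\beta^2T/\rho$, as required.

### C.4 Every trial with $\gamma\ge\mathfrak R/T$ succeeds

**An invariant.** Let $a=\tau\sqrt{m_1}/(3\iota^{3/2})$. We claim that, throughout any trial, there is $W\in\mathbb R^{n\times|S|}$ whose squared row norms are at most $|S|$ and which satisfies

$$|\det(H_SW)|\ge a^{|S|}.\tag{15}$$

This is trivial for $S=\emptyset$. Consider one pass through Steps 1 and 2. Optimality of $h_{j(i)}$ gives $Y_i^\top H_s=0$ for all $s\in S$. Hence

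$$Y_i^\top H_{j(i)}=\mathrm{hub}_q(H_{j(i)}-h_{j(i)})+\tau m_1v_i>\tau(1+m_1v_i).$$

By the stopping rule and $v_i\le1$,

$$\operatorname{tr}A\ge\tau m_1,\qquad b\le m_1,\qquad\sum_{i\le b}v_i\le2.$$

Since $\mathrm e^y\le1+2y$ on $[0,1]$, index $i$ increases $\log\sum_k\exp(\sum_{i'}Y^2_{i'k})$ by at most $2v_i$. The matrix $Y=[Y_1,\dots,Y_b]$ therefore has squared row norms at most $\log n+4\le2\iota$.

The sum of the singular values of $A$ is at least its trace, and $\sum_{l\le b}1/l\le\iota$. So the chosen $l$ satisfies $\sigma_l\ge\tau m_1/(l\iota)$.

Put $W'=\sqrt{l/(2\iota)}\,YO$. Its squared row norms are at most $l$, and $H_SW'=0$. By Lemma A.3,

$$|\det(H_{S'}W')|^{1/l}\ge\sqrt{\frac l{2\iota}}\cdot\frac{\tau m_1}{l\iota}\cdot\sqrt{\frac l{\mathrm em_1}}\ge a.$$

In particular, $S'$ consists of $l$ distinct users outside $S$, so a trial makes at most $n$ complete passes. The matrix $H_{S\cup S'}[W,W']$ is block triangular. This proves the claim.

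**Conclusion.** Suppose $\gamma\ge\mathfrak R/T$. For $s>m_0$, the third term in (2) exceeds $\gamma T$. One of the other two terms is then at most $\gamma T$, which means

$$\omega_s\le\gamma\max\{1,\sqrt{m_1/s}\}\qquad(s>m_0).\tag{16}$$

Assume that the trial fails. Its final set has size $m$ with $\iota m_0<m\le\iota m_0+m_1\le2\iota m_1$. By (15), Lemma C.1 applies to $W/\sqrt m$ with

$$\alpha=\frac a{23\sqrt{m\iota}}=\frac{100}{69}\,\gamma\sqrt{\frac{\iota m_1}m}>\gamma.$$

Since $\gamma\ge T^{-1/2}$, we have $\log_2(1/\alpha)\le\iota$. The lemma gives $s\ge m/\iota>m_0$ with

$$\omega_s\ge\alpha>\gamma\max\{1,\sqrt{m_1/s}\}.$$

This contradicts (16).

Finally, the term $m=1$ of (2) gives $\mathfrak R\ge\min\{T,\rho\sqrt T\}$. If $\mathfrak R<T/2$, some trial value therefore lies in $[\mathfrak R/T,2\mathfrak R/T]$, and Algorithm 2 returns no later than at that value. If $\mathfrak R\ge T/2$, every possible output satisfies $\gamma\le1\le2\mathfrak R/T$. ∎

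## D Proof of Theorem 1

**Lemma D.1.** With a $\beta$-representation, Algorithm 1 has regret at most $C\iota^4\beta T$ with probability at least $1-\delta$.

*Proof.* Since $R(T)\le2T$, we may assume $\beta<1$. Step 1 costs at most $1\le\beta T$ in total. Let $a^*$ be the best retained arm in round $t$. The remaining regret of that round is

$$2b^c_{a^*}(t)^\top\mu_{j_t}-2b^c_{a(t)}(t)^\top\mu_{j_t}.$$

Put $Z_t=\min\{1,\mathrm{err}_t^2\}$.

For the first term, let

$$E_t=\min\{1,\ b^c_{a^*}(t)^\top\mu_{j_t}+g_{a^*}(t)\}=\min\{1,\ b^c_{a^*}(t)^\top(\mu_{j_t}-\widehat\mu(t))\}.$$

Both summands are nonnegative and are fixed before $U_t$ is drawn. If $U_tE_t\le\beta$, then $b^c_{a^*}(t)\in\mathcal A_t$, and so $Z_t\ge E_t^2$. The conditional mean $\bar Z_t$ of $Z_t$, taken before $U_t$ is drawn, therefore satisfies

$$\bar Z_t\ge\min\{E_t^2,\beta E_t\}\ge\beta E_t-\beta^2.$$

Thus $b^c_{a^*}(t)^\top\mu_{j_t}\le E_t\le\beta+\bar Z_t/\beta$. By Lemma A.2(ii), Theorem 4 and $\beta^2T\ge1$, the sum over $t$ is at most $C\iota^4\beta T$.

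For the second term, $b^c_{a(t)}(t)\in\mathcal A_t$, so

$$-b^c_{a(t)}(t)^\top\mu_{j_t}\le\min\{1,\beta/U_t\}+\sqrt{Z_t}.$$

The first summand has mean $\beta(1+\log(1/\beta))\le\iota\beta$. By Lemma A.2(ii), the Cauchy–Schwarz inequality and Theorem 4, the sum over $t$ is at most $C\iota^2\beta T$.

Using $\delta'=\delta/4$ in both applications of Lemma A.2(ii) completes the proof. ∎

**Proof of Theorem 1.** Each copy of Algorithm 1 faces an environment of the kind allowed in Section 2, with the other rounds treated as part of that environment. An unfinished run can be completed with zero contexts. At most one copy starts in each round. So Lemma D.1 holds for all copies with probability at least $1-\delta$, with $\iota$ replaced by $2\iota$.

For one user, $\Phi=I_d$ satisfies Definition 2 with $\theta=\mu_j$, $\xi=0$ and the stated $\beta$. Indeed, the log-determinant is at most $d\log(1+\rho T')$. Summing over the doubling horizons, the first phase has regret at most

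$$C\iota^5\sum_j\sqrt{\rho d|\mathcal T_{j,t}|}\le C\iota^5\gamma T,$$

where $t$ is its last round. If $t=T$, the theorem follows from $\gamma T\le2\mathfrak R$.

Otherwise, Theorem 3 and Lemma D.1 bound the regret of the second phase by $C\iota^7\gamma T$. This bound is trivial when $\gamma=1$. Since the switch has occurred, $\gamma T\le\min\{2\mathfrak R,\sum_j\sqrt{\rho d|\mathcal T_{j,T}|}\}$. ∎

## E Proof of Theorem 2

### E.1 One user with a small parameter

We need a single-user bound for every radius and horizon. The construction follows Jin (2026), who treats radius $1$ and $T\ge d^2$. In successive blocks, a good arm is hidden among decoys, in directions where a Gaussian posterior is still wide.

**Lemma E.1.** Consider one user with zero baseline and $\mathcal N(0,R^2)$ noise. For $\alpha\in(0,1]$ and $T\ge1$, there are a prior on $\{\|\theta\|\le\alpha\}$ and a rule for the contexts under which every policy has expected regret at least

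$$c\,(\log 2d)^{-1/4}\min\{\alpha T,\ \sqrt{\rho\alpha}\,T^{3/4},\ \sqrt{\rho dT}\}.$$

*Proof.* By rescaling the rewards, and reducing the radius by a constant factor if necessary, we may take $R=1$. Let $c_0=10^{-4}$ and $d'=\lfloor c_0d\rfloor$.

If $d'<2$, use the arms $\pm\mathbf e_1$ and $\theta=\pm g\mathbf e_1$, with $g=\min\{\alpha,1/(2\sqrt T)\}$. The two laws have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, the average regret is at least $gT/2$. This suffices, because $d$ is bounded. From now on, $d'\ge2$.

*Parameters.* If $N\le d'$, put $J=1$ and $K=N$. Otherwise put

$$J=\min\{\lfloor\log N/\log d'\rfloor,\lfloor d'/2\rfloor\},\qquad K=\lfloor d'/J\rfloor.$$

In both cases $K\ge2$, $K^J\le N$ and $KJ\le c_0d$. Also $\varrho=J\sqrt K$ satisfies $c\rho/\sqrt{\log2d}\le\varrho\le c_0d$.

Let $k=\lfloor d/(2J)\rfloor$, so that $k\ge K$ and $d/4\le kJ\le d/2$. Set

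$$B=\max\Big\{1,\Big\lfloor\frac{\min(c_0d,\alpha\sqrt T)}\varrho\Big\rfloor\Big\},\quad g=c_0\min\{\alpha,\varrho\sqrt{B/T}\},\quad\sigma^2=\frac{8Bg^2}d,\quad\tau^2=\frac{g^2}{kJ}.$$

These definitions give

$$B\le\min\{T,c_0d/\varrho\},\qquad d\sigma^2\le8c_0^2\alpha^2,\qquad T\sigma^2\le d/8,\qquad2\tau^2\le\sigma^2\le g^2.\tag{17}$$

They also give $gT\ge c\min\{\alpha T,\sqrt{\varrho\alpha}\,T^{3/4},\sqrt{\varrho dT}\}$. It is therefore enough to prove a lower bound of $gT/7$.

*Contexts.* For now, draw $\theta\sim\mathcal N(0,\sigma^2I_d)$. Divide the horizon into $B$ blocks of length at most $2T/B$. Let $\mathcal H$ contain the history before a block, together with the hidden variables $(\chi,f,I)$ of the earlier blocks, which are defined below. We maintain that

$$\theta\mid\mathcal H\sim\mathcal N(\bar\theta,\Sigma),\qquad\Sigma\preceq\sigma^2I,\qquad\operatorname{tr}(\sigma^2I-\Sigma)\le d\sigma^2/4.\tag{18}$$

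Under (18), at least $d/2$ eigenvalues of $\Sigma$ are at least $\sigma^2/2$. In the span of their eigenvectors, choose orthogonal subspaces $E_1,\dots,E_J$ of dimension $k$. Let $\Pi$ be the projection on their sum. Given $\mathcal H$, the law of $\theta$ is that of

$$\theta_0+\tau\sum_{l=1}^J\chi_lf_{l,I_l},\tag{19}$$

where the following variables are independent:

- $\theta_0\sim\mathcal N(\bar\theta,\Sigma-\tau^2\Pi)$;
- $\chi_l$ has the chi distribution with $k$ degrees of freedom;
- $(f_{l,1},\dots,f_{l,K})$ is a uniformly random orthonormal frame in $E_l$;
- $I_l$ is uniform on $\{1,\dots,K\}$.

Indeed, $\chi_lf_{l,I_l}$ is a standard Gaussian vector in $E_l$. The environment draws $(\chi,f,I)$ from their conditional law given that (19) equals $\theta$. Throughout the block, it offers the $K^J$ unit vectors $J^{-1/2}\sum_lf_{l,i_l}$, with repetitions if $K^J<N$.

Conditioning on $(\chi,f,I)$ keeps $\theta$ Gaussian and lowers the trace of its covariance by $\tau^2kJ=g^2$. Each reward is a linear Gaussian observation and lowers the trace by at most $\sigma^4$. The total decrease is at most $Bg^2+T\sigma^4\le d\sigma^2/4$, so (18) persists.

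*Regret in a block.* Consider a block of length $h$, and fix $l$. Condition on $\mathcal H$, $\theta_0$, all frames and radii, and all indices other than $I_l$. Let $\mathbb P_i$ be the law of the block when $I_l=i$. Let $\mathbb P_0$ be its law when the $l$th term is deleted from (19). Let $n_i$ count the rounds in which the pulled arm has $i_l=i$. Then

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{\tau^2\chi_l^2}{2J}\,\mathbb E_0n_i.$$

By Pinsker's and Jensen's inequalities,

$$\frac1{hK}\sum_i\mathbb E_in_i\le\frac1K+\sqrt{\frac{h\tau^2\chi_l^2}{4JK}}\le\frac12+\frac{c_0\chi_l}{\sqrt k}.$$

By comparison with the arm $(I_1,\dots,I_J)$, the regret of a round is at least

$$J^{-1/2}\sum_l\tau\chi_l\mathbf 1\{i_l\ne I_l\}+J^{-1/2}\sum_l(f_{l,I_l}-f_{l,i_l})^\top\theta_0.$$

We have $\mathbb E\chi_l^2=k$ and $\mathbb E\chi_l\ge\sqrt{k/3}$. The expectation of the first sum, averaged over the block, is therefore at least $g(1/(2\sqrt3)-c_0)\ge g/4$.

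In the second sum, $f_{l,I_l}^\top\theta_0$ has mean zero. A uniform unit vector in dimension $k$ is sub-Gaussian with variance proxy $1/k$. The sub-Gaussian maximal inequality and the Cauchy–Schwarz inequality give

$$J^{-1/2}\sum_l\mathbb E\max_if_{l,i}^\top\theta_0\le\sqrt{\frac{2\log K}k}\;\mathbb E\|\theta_0\|\le4g\sqrt{\frac{B\log K}k}\le8\sqrt{c_0}\,g.$$

Here we used $\mathbb E\|\theta_0\|^2\le\mathbb E\|\theta\|^2=8Bg^2$, then (17) and $\log K\le\sqrt K$. The expected total regret is thus at least $gT/6$.

*Truncation.* The regret is at most $2T\|\theta\|$. By Chebyshev's inequality and (17), $\mathbb P(\|\theta\|>\alpha)\le8d\sigma^4/\alpha^4$. By the Cauchy–Schwarz inequality, this event contributes at most

$$2T\sqrt8\,\sigma\cdot d\sigma^2/\alpha^2\le46c_0^2\,gT.$$

Condition the prior on $\|\theta\|\le\alpha$, and keep the same rule for the contexts. The expected regret remains at least $gT/7$. ∎

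### E.2 From one user to the graph

**Lemma E.2.** Let $S$ be $\omega$-free, with $|S|=m$. Any vectors $(\theta_s)_{s\in S}$ of norm at most $\omega/\sqrt{2\log(2\mathrm em)}$ extend to an element of $\Theta$.

*Proof.* Let $\varsigma$ be uniform on $\{-1,1\}^d$, and let $\Xi=\max_s|\varsigma^\top\theta_s|/\omega$. Integrating Hoeffding's bound gives

$$\mathbb E\max_s(\varsigma^\top\theta_s)^2\le\max_s\|\theta_s\|^2\int_0^\infty\min\{1,2m\mathrm e^{-y/2}\}\,dy\le\omega^2.$$

Thus $\mathbb E\Xi^2\le1$.

For each $\varsigma$, choose $f^\varsigma\in\Xi F$ with $f_s^\varsigma=\varsigma^\top\theta_s$ on $S$. Put $\mu_j=\mathbb E[f_j^\varsigma\varsigma]$. Then $\mu_s=\theta_s$ on $S$. By Bessel's inequality,

$$\|\mu_j\|^2\le\mathbb E(f_j^\varsigma)^2\le1,\qquad\|\Delta_j\|^2\le\mathbb E(Lf^\varsigma)_j^2\le\epsilon_j^2.\qquad∎$$

**Proof of Theorem 2.** For $m\ge T$, the minimum in (2) equals $\omega_mT$, which is nonincreasing in $m$. So the maximum is attained at some $m\le T$.

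Take an $\omega_m$-free set of $m$ users, and let $\alpha=\omega_m/\sqrt{2\log(2\mathrm em)}$. Serve these users one after another, for $\lfloor T/m\rfloor$ rounds each. Give them independent copies of the instance in Lemma E.1, and use zero contexts in any remaining rounds. By Lemma E.2, every realization of their parameters extends to an element of $\Theta$.

The data of earlier users are independent of the current user's parameter, so Lemma E.1 applies to each user. The expected regret under the prior is at least

$$\frac{c\,m}{(\log2d)^{1/4}}\min\Big\{\frac{\alpha T}m,\ \sqrt{\rho\alpha}\Big(\frac Tm\Big)^{3/4},\ \sqrt{\frac{\rho dT}m}\Big\}\ge\frac{c\,\mathfrak R}{\log(2nd)}.$$

Some $\mu\in\Theta$ has at least this expected regret. ∎

## F Proof of Proposition 9

**Upper bound.** The eigenvectors of $L$ can be taken orthonormal in $L^2(\pi)$, where $\pi_j=\deg(j)/\sum_k\deg(k)\ge n^{-2}$. The eigenvalues lie in $[0,2]$.

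Let $S$ be $\alpha$-free with $|S|=m\ge2$. Choose $v\ne0$, supported on $S$, such that $v^\top$ annihilates the first $m-1$ eigenvectors. Choose $f\in F$ equal to $\alpha\operatorname{sign}(v)$ on $S$. Let $f^\perp$ be the component of $f$ along the remaining eigenvectors. Then $\|f^\perp\|_{L^2(\pi)}\le\epsilon/\lambda_m$.

Let $P=I-L/2$, which is a stochastic matrix, and let $h=\lceil2\log n/\lambda_m\rceil$. We have

$$f=\tfrac12\sum_{t=0}^{h-1}P^tLf+P^hf,\qquad\|P^hf^\perp\|_\infty\le n\,\mathrm e^{-h\lambda_m/2}\epsilon/\lambda_m\le\epsilon/\lambda_m.$$

Multiplying the identity by $v^\top/\|v\|_1$ gives

$$\alpha\le\epsilon h/2+\epsilon/\lambda_m\le(2+\log n)\epsilon/\lambda_m.$$

Together with $\omega_m\le1$, this yields $\omega_m\le2(2+\log n)\bar\omega_m$. The first claim follows.

**Lower bound.** On a vertex-transitive graph, $L$ is symmetric. Let $m$ attain the maximum in $\overline{\mathfrak R}$. We may take it to be the last index with eigenvalue $\lambda_m$.

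Let $O$ contain the first $m$ eigenvectors, orthonormal in $\mathbb R^n$. The projection $OO^\top$ commutes with all automorphisms, so its diagonal is constant. Hence $W=\sqrt{n/m}\,O$ has rows of norm $1$.

By Lemma A.3, some set $S$ of $m$ rows has $\det(W_S)^2\ge\mathrm e^{-m}$. Since $HW=W\operatorname{diag}(\bar\omega_1,\dots,\bar\omega_m)$, Lemma C.1 applies with

$$\alpha=\frac{\bar\omega_m}{23\sqrt{\mathrm e\log(4n)}}.$$

Also $\bar\omega_mT\ge\overline{\mathfrak R}\ge\sqrt T$, so $\log_2(1/\alpha)\le C\log(2nT)$. Thus $\omega_s\ge\alpha$ for some $s\ge cm/\log(2nT)$. Inserting this $s$ in (2) proves the second claim. ∎

## References

Abe, N., and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44.

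Arora, S., Hazan, E., and Kale, S. (2012). The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48.

Cesa-Bianchi, N., Gentile, C., and Zappella, G. (2013). A gang of bandits. *NeurIPS*.

Choi, Y.-G., Kim, G.-S., Paik, S., and Paik, M. C. (2023). Semi-parametric contextual bandits with graph-Laplacian regularization. *Information Sciences*, 645, 119367. arXiv:2205.08295.

Foster, D. J., and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.

Greenewald, K., Tewari, A., Murphy, S., and Klasnja, P. (2017). Action centered contextual bandits. *NeurIPS*.

Herbster, M., Pasteris, S., Vitale, F., and Pontil, M. (2021). A gang of adversarial bandits. *NeurIPS*.

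Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

Kiefer, J., and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12.

Kim, G.-S., and Paik, M. C. (2019). Contextual multi-armed bandit algorithm for semiparametric reward model. *ICML*.

Kim, S.-J., Kim, G.-S., and Oh, M. (2025). Experimental design for semiparametric bandits. *COLT*.

Kocák, T., Munos, R., Kveton, B., Agrawal, S., and Valko, M. (2020). Spectral bandits. *Journal of Machine Learning Research*, 21.

Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. (2018). Semiparametric contextual bandits. *ICML*.

Lattimore, T., Szepesvári, C., and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

McMahan, H. B., and Streeter, M. (2010). Adaptive bound optimization for online convex optimization. *COLT*.

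Vershynin, R. (2005). Integer cells in convex sets. *Advances in Mathematics*, 197.

Wu, S., and Amini, A. A. (2026). Laplacian kernelized bandit. arXiv:2601.00461.

Wu, X.-M., Li, Z., So, A. M.-C., Wright, J., and Chang, S.-F. (2012). Learning with partially absorbing random walks. *NeurIPS*.

Yang, K., Dong, X., and Toni, L. (2020). Laplacian-regularized graph bandits: algorithms and theoretical analysis. *AISTATS*.

Zhu, Y., Foster, D. J., Langford, J., and Mineiro, P. (2022). Contextual bandits with large action spaces: made practical. *ICML*.
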